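# The Price of Modularity: Optimal Prompt Size for In-Context Function Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen Transformer can compose $m$ Lipschitz subroutines from prompts that were written separately. We determine how large these prompts must be. For every norm on an $N$-dimensional state space, we find the optimal number of bits per prompt up to a constant factor. For nonexpansive subroutines and accuracy $\epsilon$, the answer is $\Theta(\epsilon^{-N}m^{N-1})$ in the max norm and $\Theta(\epsilon^{-N}m^{(N-1)/2})$ in the Frobenius norm. In general, it is set by the volume of the smallest cap of the unit ball. The usual stepwise error analysis requires $\Omega(\epsilon^{-N}m^{N})$ bits, so it is suboptimal in every norm. A single formula covers contractive, nonexpansive and expansive subroutines. The lower bound holds for any executor that reads all prompts at once. A five-layer softmax Transformer that reads one prompt per call attains it.

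## 1 Introduction

We study the size of a *reusable* prompt. Our main results are (i) a sharp rate for the prompt size of in-context composition in every norm, and (ii) a frozen softmax Transformer that achieves this rate.

Hu et al. (2026) treat prompts as subprograms. They compile each $L$-Lipschitz map $f$ on $d\times n$ sequences into a prompt $P_f$. One frozen model then executes $f_m\circ\cdots\circ f_1$ from $P_{f_1},\dots,P_{f_m}$, in one pass or in $m$ calls. Each prompt is written without knowledge of the other subroutines. However, its size depends on the length $m$ of the program that will use it. This raises a question:

> *How much larger must a prompt be in order to be reusable in every composition of length $m$?*

Put $N=dn$ and take $L=1$. Two benchmarks are available.

- **Whole-program compilation.** The composite is again $1$-Lipschitz. A compiler that sees all subroutines needs $\Theta(\epsilon^{-N})$ bits, whatever $m$ is.
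- **Stepwise approximation.** The multi-pass proof of Hu et al. (2026) approximates each subroutine uniformly to accuracy $\epsilon/m$. Every such scheme needs $\Omega(\epsilon^{-N}m^N)$ bits per prompt.

Neither benchmark gives the answer. To see why the second is wasteful, store $f$ accurately only on the *walls* of a grid with cells of size about $\epsilon$. Execute any $1$-Lipschitz map that fits the stored values. If the true and computed states lie in different cells, the segment between them crosses a wall, and the stored values prevent their distance from growing appreciably. If they share a cell, the error stays $O(\epsilon)$. So each step may make an error of order $\epsilon$, and these errors do not add up. The norm decides how much information the walls must carry.

**Table 1.** Optimal bits per prompt for $L=1$.

| Norm in the Lipschitz condition | Optimal size |
|---|---|
| entrywise $\ell_\infty$ or $\ell_1$ | $\Theta(\epsilon^{-N}m^{N-1})$ |
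| entrywise $\ell_q$, $1<q<2$ | $\Theta(\epsilon^{-N}m^{(N-1)/q})$ |
| entrywise $\ell_q$, $2\le q<\infty$ | $\Theta(\epsilon^{-N}m^{(N-1)/2})$ |
| largest Euclidean token norm $\ell_{2,\infty}$ | $\Theta(\epsilon^{-N}m^{(N+n)/2-1})$ |

**Contributions.**

- **A Lower Bound for Every Executor.** We bound the number of bits in a prompt, and the dimension of a continuously compiled real prompt. The bound holds under the integrated error of Hu et al. (2026) (Theorem 3.1(i)).
- **A Matching Compiler for Every Norm.** We attain the bit bound with no logarithmic loss and with uniform error at every step. Hence reading all prompts at once saves at most a constant factor (Theorem 3.1(ii)).
- **Execution by Softmax Attention.** Five attention layers suffice for multi-pass execution, and $3m+2$ for one pass. For all $\ell_q$ norms, a table of function values has optimal dimension and a polynomial-width executor (Theorems 4.1 and 4.2).

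**Organization.** Section 2 sets up the problem. Section 3 gives the rate, and Section 4 gives the Transformers. Sections A and B contain the discussion and related work. Section C states the classical tools, and Section D contains the proofs.

**Notations.** We identify $\mathbb R^{d\times n}$ with $\mathbb R^N$ and assume $N\ge2$. We fix a norm $\|\cdot\|$ with unit ball $\mathbb B$, and set $\mathcal C=[-b,b]^N$. A *unit functional* is a linear functional of dual norm one. Throughout, $m\ge2$, $L\in[1/L_0,L_0]$ and $0<\epsilon\le\epsilon_0$. The constant $\epsilon_0\le1$ and the constants in $O,\lesssim,\asymp$ depend only on $N$, the norm, $b$, $p$ and $L_0$.

## 2 Preliminaries

### 2.1 Composition Schemes

Let $\mathcal F_L$ be the class of $L$-Lipschitz maps $\mathbb R^N\to\mathcal C$. For every norm in Table 1, entrywise clipping onto $\mathcal C$ is nonexpansive. The restrictions of $\mathcal F_L$ are then exactly the $L$-Lipschitz self-maps of $\mathcal C$. The max norm gives the class of Hu et al. (2026). For fixed $1\le p<\infty$, we use their distance
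$$\mathrm d_p(f,g)=\Big(\int_{\mathcal C}\|f(x)-g(x)\|_p^p\,\mathrm dx\Big)^{1/p}.$$

**Definition 2.1** (Composition Scheme). A scheme consists of compilers $c_1,\dots,c_m:\mathcal F_L\to\mathcal P$ and an executor $D:\mathcal P^m\times\mathcal C\to\mathbb R^N$, measurable in its last argument. It has *accuracy* $\epsilon$ if
$$\mathrm d_p\big(D(c_1(f_1),\dots,c_m(f_m),\cdot),\ f_m\circ\cdots\circ f_1\big)\le\epsilon\quad\text{for all }f_1,\dots,f_m\in\mathcal F_L.$$

- It has *hard prompts* of size $B$ if $\mathcal P=\{0,1\}^B$.
- It has *soft prompts* of size $B$ if $\mathcal P=\mathbb R^B$ and each compiler is continuous in the uniform norm.
- It is *multi-pass* if it uses one compiler $f\mapsto P_f$ and computes $y_0=x$, $y_i=D_0(P_{f_i},y_{i-1})\in\mathcal C$ with one map $D_0$.

Continuity prevents a soft prompt from hiding a long bit string in one real number.

### 2.2 Caps of the Unit Ball

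**Definition 2.2** (Cap Profile). For $0<\theta\le1$ and $t\ge1$, let
$$\kappa(\theta)=\min_{\ell\text{ unit}}\operatorname{vol}\{u\in\mathbb B:\ell(u)\ge1-\theta\},\qquad \Phi(t)=\frac1{t\,\kappa(1/t)}.$$
We call the set in this formula a cap of *width* $\theta$.

**Lemma 2.1** (Growth and Examples). *For all $s,t\ge1$,*
$$s^{(N-1)/2}\,\Phi(t)\lesssim\Phi(st)\le s^{N-1}\Phi(t),\qquad \Phi(1)\asymp1.$$
*Moreover, $\Phi(t)\asymp t^{(N-1)/\min\{q,2\}}$ for $\ell_q$ with $q<\infty$. We have $\Phi(t)\asymp t^{N-1}$ for $\ell_\infty$, and $\Phi(t)\asymp t^{(N+n)/2-1}$ for $\ell_{2,\infty}$.*

The same profile controls the room around a nearly shortest path.

**Lemma 2.2** (Tubes). *For a unit vector $v$ and $0<\theta\le1$, let*
$$W=W(v,\theta)=\{w:\|v+w\|\le1+\theta,\ \|v-w\|\le1+\theta\}.$$
*This set is convex and symmetric, and $\theta\mathbb B\subset W\subset2\mathbb B$. For $w,w'\in W$,*
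$$\|sv+w\|\le s+\theta\quad(s\ge1),\qquad\|sv+w-w'\|\le s+2\theta\quad(s\ge2).\tag{1}$$
*Also, $\operatorname{vol}([0,1]v+W)\gtrsim1/\Phi(1/\theta)$.*

Both lemmas are proved in Section D.1.

## 3 Optimal Size of Reusable Prompts

Define the amplification, the effective horizon and the rate by
$$\Lambda=\max\{1,L^m\},\qquad\tau=\sum_{k=0}^{m-1}\min\{L,1/L\}^k,\qquad R=\Big(\frac\Lambda\epsilon\Big)^N\Phi(\tau).$$
Thus $\tau\asymp\min\{m,1/|1-L|\}$. We show that $R$ is the optimal prompt size.

### 3.1 Proof Strategy Overview

- **Step 1: Accumulate Hidden Errors.** We build subroutines with about $R$ independent small offsets. A short prompt misses one. The other subroutines steer the state to the missed offset again and again.
- **Step 2: Control Only Errors That Accumulate.** We replace uniform approximation by a weaker condition, called coherence.
- **Step 3: Compile by Refinement.** We improve coherence in rounds. Each round spends a constant number of bits on each of a few tubes. The last round dominates the cost.

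### 3.2 Subroutines with Many Independent Offsets

**Lemma 3.1** (Separated Segments). *Fix $c_0\in(0,1]$ with $3c_0\mathbb B\subset\mathcal C$. Let $0<r\le c_0$ and $0<\theta\le1$. There are a unit vector $v$ and points $z_1,\dots,z_K\in2c_0\mathbb B$, with $K\gtrsim r^{-N}\Phi(1/\theta)$, such that*
$$\|z_j+tv-z_k\|\ge t+\theta r\qquad(j\ne k,\ 0\le t\le r).\tag{2}$$

*Proof Sketch.* We point $v$ at the smallest cap and pack translates of its base in parallel layers. Section D.2 has the details. ∎

### 3.3 Coherent Compilation

Here is the one-step guarantee we aim for.

**Lemma 3.2** (Tracking). *Put $r=\epsilon/(3\Lambda)$ and $\delta=r/\tau$. Suppose that a multi-pass scheme satisfies*
$$\|f(x)-D_0(P_f,y)\|\le L\big(\max\{\|x-y\|,r\}+2\delta\big)\tag{3}$$
*for all $f\in\mathcal F_L$ and $x,y\in\mathcal C$. Then its error is at most $\epsilon$ at every input and every step $i\le m$.*

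*Proof.* Let $E_i=\max\{1,L^i\}r+2\delta\sum_{k=1}^iL^k$. Then $E_i\ge r$ and $L(E_{i-1}+2\delta)\le E_i$. By induction, the error at step $i$ is at most $E_i\le\Lambda r+2\delta\Lambda\tau=\epsilon$. ∎

We divide the maps in $\mathcal F_L$ by $L$ and write $\mathcal F=\mathcal F_L/L$. These maps are $1$-Lipschitz and uniformly bounded.

**Definition 3.1** (Coherence). A class $\mathcal G\subset\mathcal F$ is *$(\Omega,r,\delta)$-coherent* if
$$\|f(x)-f'(y)\|\le\max\{\|x-y\|,r\}+\delta\qquad(f,f'\in\mathcal G,\ x,y\in\Omega).$$

For convex $\Omega$, it suffices to check pairs with $\|x-y\|\le r$. For other pairs, move $x$ toward $y$ until their distance is $r$, and use the Lipschitz property of $f$.

**Lemma 3.3** (Refinement). *Fix an integer $k\ge1$. Let $\Omega\subset\mathcal C+\mathbb B$ be convex, and let $0<6\delta\le r\le1$. Every $(\Omega+r\mathbb B,r,\delta)$-coherent class splits into*
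$$\exp\big(O_k(r^{-N}\Phi(r/\delta))\big)$$
*classes that are $(\Omega,4r,9\delta/k)$-coherent.*

*Proof Sketch.* Coherence can fail only along segments where $f$ almost preserves length. We select a family of tubes around such segments with bounded overlap. We then record $f$ at one point per tube, with constant precision *relative to the values still possible in the class*. Section D.3 gives the full argument. ∎

The range $r$ grows by a factor of four regardless of $k$. By Lemma 2.1, a large constant $k$ therefore makes the costs of successive rounds increase geometrically.

**Theorem 3.1** (Optimal Prompt Size). *For every norm, the following hold.*

1. *Every scheme of accuracy $\epsilon$, with hard or soft prompts, has prompt size $B\gtrsim R$.*
2. *Some multi-pass scheme with hard prompts of size $B\lesssim R$ has error at most $\epsilon$ at every input and every step.*

*Proof.* Section D.2 proves (i), and Section D.4 proves (ii). ∎

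Uniform error $\epsilon$ gives $\mathrm d_p$ error $O(\epsilon)$. So the optimal hard prompt size is $\Theta(R)$ under either criterion.

**Corollary 3.1.1** (Three Regimes). *The optimal number of bits per prompt has the following order.*

- *For $L<1$ and $m\ge1/(1-L)$, it is $\epsilon^{-N}\Phi(1/(1-L))$.*
- *For $L=1$, it is $\epsilon^{-N}\Phi(m)$.*
- *For $L>1$ and $m\ge L/(L-1)$, it is $\epsilon^{-N}L^{mN}\Phi(L/(L-1))$.*

**Remark 3.1** (The Price of Modularity). At $L=1$, one reusable prompt is $\Theta(\Phi(m))$ times longer than an optimal prompt for the whole program. By Lemma 2.1, the Euclidean norm has the smallest possible order of growth, and the max norm has the largest.

**Remark 3.2** (Error at a Fixed Budget). Let $L=1$, and let $B$ exceed a large constant times $\Phi(m)$. The best error with $B$ bits per prompt is $\Theta((\Phi(m)/B)^{1/N})$. In the Frobenius norm, this is $\Theta(m^{1/2-1/(2N)}B^{-1/N})$. Worst-case error thus grows more slowly than $\sqrt m$.

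## 4 Execution by a Frozen Transformer

We use the attention layers and augmented input of Hu et al. (2026):
$$\mathrm{Attn}(Y)=\sum_hW_O^hW_V^hY\,\sigma_\beta\big((W_K^hY)^\top W_Q^hY\big),\qquad X_a=\begin{bmatrix}X\ \ 0\\ I_{n+1}\end{bmatrix}.$$
Here $\sigma_\beta$ is the column-wise softmax at inverse temperature $\beta$. A prompt vector $P$ is stacked below the data as $[X_a;Pe_1^\top]$. We read the output from the first $n$ columns.

### 4.1 Multi-Pass Composition

Our soft prompt lists the values of $f$ on a fixed set of hubs.

**Lemma 4.1** (Hubs). *Let $0<r\le1$, $\tau\ge1$ and $\delta=r/\tau$. There is a set $Z$ with $|Z|\lesssim r^{-N}\Phi(\tau)\log(2\tau)$ such that*
$$\min_{z\in Z}\big(\|x-z\|+\|z-y\|\big)\le\max\{\|x-y\|,r\}+\delta\qquad(x,y\in\mathcal C).\tag{4}$$
*For $\ell_q$ with $1\le q\le\infty$, an explicit set satisfies this with $|Z|\lesssim r^{-N}\Phi(\tau)$.*

**Theorem 4.1** (Optimal Multi-Pass Composition). *For each prompt format below, there is a frozen five-layer attention-only Transformer whose multi-pass error is at most $\epsilon$. This holds for all $f_1,\dots,f_m\in\mathcal F_L$, all inputs and all steps.*

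1. *Hard prompts of size $O(R)$, for any norm.*
2. *Soft prompts $P_f=(f(z))_{z\in Z}$, of size $O(R)$ for any $\ell_q$ norm and $O(R\log(2\tau))$ for any norm. Here the width and head count are polynomial in $R$.*

### 4.2 One-Pass Composition

**Theorem 4.2** (Optimal One-Pass Composition). *With the same prompt sizes, a frozen attention-only Transformer with $3m+2$ layers computes $f_m\circ\cdots\circ f_1$ from the stacked prompts to uniform error $\epsilon$. For soft prompts, its width and head count are polynomial in $m$ and $R$.*

Sections D.5 and D.6 prove these three statements.

**Comparison with Existing Works.** Theorem 4.2 of Hu et al. (2026) uses the uniform one-step tolerance $\epsilon/\sum_{k<m}L^k$. Meeting this tolerance takes $\Omega((\Lambda\tau/\epsilon)^N)$ bits under any encoding, by (F2) below. We save a factor of order $\tau^N/\Phi(\tau)$. This is $\tau$ in the max norm and $\tau^{(N+1)/2}$ in the Frobenius norm. Theorem 3.1(i) rules out any further saving beyond a constant.

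# Appendix

## A Conclusion and Discussion

Separate compilation has a cost that no executor can remove. A finite prompt serves programs of every length exactly when $L<1$. At $L=1$, the cost is polynomial in the program length and depends on the shape of the unit ball.

Our results have four limits.

- Compilers are deterministic, and the guarantees are worst-case.
- We do not track how constants depend on $N$, or bound the magnitudes of the weights.
- The bit-optimal compiler is an existence result. Its Transformer may have width exponential in $R$.
- For soft prompts outside the $\ell_q$ family, our bounds differ by a factor $\log(2\tau)$.

## B Related Work

**Prompts as Programs.** Hu et al. (2026) is the closest work. It supplies the composition interface and the two execution modes, but no lower bound. Petrov et al. (2024) and Hsu & Lai (2026) give prompt-length rates for a single target. Liu et al. (2026) simulate Transformers with a fixed one. To our knowledge, the optimal size of separately compiled prompts has not been studied.

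**Entropy and Error Propagation.** Kolmogorov & Tikhomirov (1959) determine the entropy of one Lipschitz map. Geometric-series bounds for multi-step error are standard, for example in Asadi et al. (2018). Pan et al. (2024) study the entropy of fading-memory systems encoded as a whole. Ganor et al. (2019) study the communication needed to find a fixed point of two composed Lipschitz maps. Our use of the Borsuk–Ulam theorem follows DeVore et al. (1989).

**Convex Geometry and Hubs.** The exponent $(N-1)/2$ is familiar from the entropy of convex bodies (Dudley, 1974; Bronshtein, 1976). The set $W$ is a Macbeath region. Its comparison with caps is classical (Ewald et al., 1970; Bárány & Larman, 1988), as is the use of maximal packings of such regions. Condition (4) is a variant of the approximate shortest-path covers of Feldmann & Filtser (2025). Points on grid walls recall the portals of Arora (1998). Le & Solomon (2019) obtain a similar square-root saving for Euclidean Steiner spanners. We add the connection to composition, the matching lower bound and the refinement argument.

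## C Supplementary Theoretical Background

We use the following classical facts.

- **(F1) John (1948).** Every convex body $A\subset\mathbb R^k$ satisfies $c+E\subset A\subset c+kE$ for some point $c$ and origin-symmetric ellipsoid $E$. If $0\in A$, it follows that $A\subset2kE$.
- **(F2) Kolmogorov & Tikhomirov (1959).** The $1$-Lipschitz maps between fixed $N$-dimensional cubes have uniform-norm metric entropy $\Theta(\delta^{-N})$ as $\delta\to0$.
- **(F3) Borsuk–Ulam.** Every continuous map $S^{K-1}\to\mathbb R^{K-1}$ identifies two antipodal points.
- **(F4) Harris (1960) and Chernoff.** Increasing events of independent bits are positively correlated. A sum of independent bits with mean at most $M$ exceeds $6M$ with probability at most $2^{-6M}$.
- **(F5) Haussler & Welzl (1987).** For a probability measure on $\mathbb R^N$ and $0<\alpha\le1$, some $O(\alpha^{-1}\log(2/\alpha))$ points meet every ellipsoid of measure at least $\alpha$.
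- **(F6) Smoothness of $\ell_q$ (Hanner, 1956).** Put $\mu=\min\{q,2\}$ for $q<\infty$, and $\mu=1$ for $q=\infty$. If $\|v\|_q=1\ge\|w\|_q$, then $\|v+w\|_q+\|v-w\|_q\le2+O(\|w\|_q^\mu)$.

## D Proofs of Main Text

### D.1 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* We have $\kappa(1)=\operatorname{vol}(\mathbb B)/2$, so $\Phi(1)\asymp1$.

**Step 1: Upper Growth.** Given a unit functional $\ell$, choose $v\in\mathbb B$ with $\ell(v)=1$. Shrinking the cap of width $\theta$ toward $v$ by a factor $s$ gives a subset of the cap of width $\theta/s$. Hence
$$\kappa(\theta/s)\ge s^{-N}\kappa(\theta).\tag{5}$$
This is the upper bound on $\Phi(st)$.

**Step 2: Lower Growth.** We must show $\kappa(\theta/s)\lesssim s^{-(N+1)/2}\kappa(\theta)$. Since $\kappa$ is monotone, we may assume $\theta\le1/2$ and $s\ge8$.

Let $Q$ be a smallest cap of width $\theta$, with $\ell$ and $v$ as above. Use coordinates $u=(1-\theta h)v+w$, where $w\in\ker\ell$. Let
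$$S=\{w\in\ker\ell:(1-\theta)v+w\in\mathbb B\}.$$
The cap contains the cone from $v$ over its base, so $\theta\operatorname{vol}_{N-1}(S)\lesssim\kappa(\theta)$. Scaling a point of $Q$ toward the origin until it reaches the base shows that its coordinate $w$ lies in $2S$. By (F1), there is a Euclidean norm $|\cdot|$ on $\ker\ell$ whose unit ball contains $2S$ and has volume $O(\operatorname{vol}_{N-1}S)$.

Let $(h_0,w_0)$ minimize $h-|w|^2/8$ on $Q$. Comparison with $v$ gives $h_0\le1/8$. Define the affine function
$$a=h-h_0-\tfrac14\langle w_0,w-w_0\rangle.$$
Minimality gives $a\ge|w-w_0|^2/8$ on $Q$. Also, $a$ vanishes at $(h_0,w_0)$ and is at least $3/8$ on the base $h=1$. By convexity, the set $Q'=\{u\in\mathbb B:a(u)\le2/s\}$ lies in $Q$. In particular, $\min_{\mathbb B}a=0$.

At the origin, $0<a(0)\le2/\theta$. So $a=a(0)(1-\ell')$ for a unit functional $\ell'$, and $Q'$ contains a cap of width $\theta/s$. On $Q'$ we have $0\le a\le2/s$ and $|w-w_0|\le4/\sqrt s$. Therefore
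$$\kappa(\theta/s)\le\operatorname{vol}Q'\lesssim\theta\,s^{-1}s^{-(N-1)/2}\operatorname{vol}_{N-1}S\lesssim s^{-(N+1)/2}\kappa(\theta).$$

**Step 3: Examples.** Take any $\ell,v$ as in Step 1. For $w\in\ker\ell$, we have $\|v-w\|\ge1$. In $\ell_q$, (F6) then gives $\|v+w\|\le1+\theta$ whenever $\|w\|\le c\theta^{1/\mu}$, for a small constant $c$. The cap contains the cone from $v$ over these points $(v+w)/(1+\theta)$. Thus $\kappa(\theta)\gtrsim\theta^{1+(N-1)/\mu}$.

For $q\le2$, the cap at a coordinate vector matches this bound. For $2\le q<\infty$, Step 2 matches it. For $q=\infty$, the cap of the coordinate average lies in a cube of side $N\theta$, which also matches it.

For $\ell_{2,\infty}$, a unit functional is a convex combination of unit functionals of the $n$ tokens. Its cap contains a product of $n$ Euclidean caps of width $\theta$. For equal weights, it lies in a product of caps of width $n\theta$. Hence $\kappa(\theta)\asymp\theta^{n(d+1)/2}$. ∎

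*Proof of Lemma 2.2.* All claims except the volume bound follow from the triangle inequality. Let $A=(1+\theta)\mathbb B-v$, so that $W=A\cap(-A)$. Apply (F1) to the polar body to get $c+E\subset A^\circ\subset2NE$.

The second inclusion gives $E^\circ\subset2NW$. The first shows that every $u\in A$ with $\langle c,u\rangle\ge0$ lies in $E^\circ$. Thus $2NW$ contains a translate of a cap of $(1+\theta)\mathbb B$ that contains $v$. By (5), this cap has volume at least
$$(1+\theta)^N\kappa\big(\theta/(1+\theta)\big)\ge\kappa(\theta).$$

Finally, choose a unit functional with $\ell(v)=1$. Then $|\ell|\le\theta$ on $W$. The sets $W+3j\theta v$, for integers $0\le j\le1/(3\theta)$, are disjoint. So $\operatorname{vol}([0,1]v+W)\gtrsim\kappa(\theta)/\theta=1/\Phi(1/\theta)$. ∎

### D.2 Proofs of Lemma 3.1 and Theorem 3.1(i)

*Proof of Lemma 3.1.* Let $\ell$ define a smallest cap of width $\theta$, and choose a unit vector $v$ with $\ell(v)=1$. Put
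$$S=\{w\in\ker\ell:\|v+w\|\le1+\theta\}.$$
The cap contains the cone from $v$ over $(v+S)/(1+\theta)$. Hence $\operatorname{vol}_{N-1}S\lesssim1/\Phi(1/\theta)$.

Choose a maximal set $Y\subset c_0\mathbb B\cap\ker\ell$ such that no difference of distinct points lies in $rS$. The translates of $r(S\cup-S)$ by $Y$ cover $c_0\mathbb B\cap\ker\ell$. So $|Y|\gtrsim r^{1-N}\Phi(1/\theta)$. Let the $z_j$ enumerate the layers $Y+3irv$, for integers $0\le i\le c_0/(3r)$. This gives the required count.

For distinct points in one layer,
$$\|z_j+tv-z_k\|\ge\|z_j+rv-z_k\|-(r-t)>t+\theta r.$$
For points in different layers, applying $\ell$ gives the lower bound $3r-t\ge t+\theta r$. ∎

*Proof of Theorem 3.1(i).*

**Step 1: Choose the Scales.** Let $\nu=\max\{1,\lfloor\tau/2\rfloor\}$. Then $2\nu\le m$ and $\tau/4\le\nu\le\tau$. Put $\lambda=\min\{L,1/L\}$. If $\lambda<1$, then $\lambda^{2\nu}\ge\lambda^{2/(1-\lambda)}$, which is bounded away from zero on $[1/L_0,1)$. So there is $\gamma=\gamma(L_0)\in(0,1]$ with
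$$\gamma\le L^k\le1/\gamma\qquad(0\le k\le2\nu).$$

Set $\theta=\gamma/\nu$, $r=A\epsilon/\Lambda$ and $\delta=\theta r$. Here $A$ is a large constant, and we take $\epsilon_0\le c_0/A$. Lemmas 3.1 and 2.1 give $v,z_1,\dots,z_K$ with $K\gtrsim R$. Suppose that $B<K$.

**Step 2: Build the Subroutines.** For $a\in[0,\delta]^K$, let $u_a(x)=\min_k(\|x-z_k\|+a_k)$. This function is $1$-Lipschitz. By (2),
$$u_a(z_j+tv)=t+a_j\qquad(0\le t\le r).\tag{6}$$
Choose a unit functional with $\ell(v)=1$, and let $\mathrm{clip}$ denote clipping to $[0,c_0]$. The following maps belong to $\mathcal F_L$:
$$\mathrm{Read}_a(x)=\mathrm{clip}(Lu_a(x))\,v,\qquad\mathrm{Amp}(x)=\mathrm{clip}(L\ell(x))\,v,\qquad\mathrm{Link}_j=z_j+\mathrm{Amp}.$$

**Step 3: Find Collisions.** For every compiler $c$ in the scheme, there are $a,a',j$ with
$$c(\mathrm{Read}_a)=c(\mathrm{Read}_{a'}),\qquad a_j=\delta,\qquad a'_j=0.\tag{7}$$
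For hard prompts, apply the pigeonhole principle to $\{0,\delta\}^K$. For soft prompts, note that $a\mapsto\mathrm{Read}_a$ is continuous. Apply (F3) to the boundary of $[0,\delta]^K$, with antipodes taken about its center.

**Step 4: Accumulate the Offsets.** Use the first $2\nu$ positions if $L\ge1$, and the last $2\nu$ positions otherwise. In order of execution, place there
$$\text{the constant }z_{j_1},\ \ \mathrm{Read}_{a^1},\ \ \mathrm{Link}_{j_2},\ \ \mathrm{Read}_{a^2},\ \dots,\ \mathrm{Link}_{j_\nu},\ \ \mathrm{Read}_{a^\nu}.$$
Each triple $(a^i,a'^i,j_i)$ satisfies (7) for the compiler at the position of the $i$-th reader. Fill all other positions with $\mathrm{Amp}$. Form a second program by replacing each $a^i$ with $a'^i$. The two programs have identical prompts, and both compute constant functions.

By (6), every reader in the second program outputs $0$, and so does the program. In the first program, induction shows that the $i$-th reader receives $z_{j_i}+t_iv$ and outputs $s_iv$, where
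$$t_i=\delta\sum_{k=1}^{i-1}L^{2k},\qquad s_i=\delta\sum_{k=1}^iL^{2k-1}.$$
Both numbers are at most $\nu\delta/\gamma=r$. So (6) applies, and no clipping occurs within the block. Moreover, $s_\nu\ge\nu\gamma\delta=\gamma^2r$.

After the remaining maps, the output has norm at least $\min\{c_0,\gamma^3\Lambda r\}=\gamma^3A\epsilon$. For large $A$, the two composites are more than $2\epsilon$ apart in $\mathrm d_p$. The executor returns the same function for both, a contradiction. ∎

### D.3 Proof of Lemma 3.3

We first show that sample locations can be specified cheaply. The proof is a standard random covering argument.

**Lemma D.1** (A Short List of Hitting Sets). *Let $\Gamma$ be a finite nonempty set and $M\ge1$ an integer. There is a list of at most $2^{M+1}M|\Gamma|$ subsets of $\Gamma$, each of size at most $6M$, with the following property. Given at most $M$ subsets of $\Gamma$, each of size at least $|\Gamma|/M$, one member of the list meets them all.*

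*Proof.* Include each point independently with probability $\min\{1,M/|\Gamma|\}$. Each given subset is met with probability at least $1-1/e\ge1/2$. By (F4), the sample meets all of them and has size at most $6M$ with probability at least $2^{-M}-2^{-6M}\ge2^{-M-1}$.

Draw $2^{M+1}M|\Gamma|$ independent samples and discard the oversized ones. A fixed $M$-tuple of subsets fails with probability at most $e^{-M|\Gamma|}$. There are at most $2^{M|\Gamma|}$ tuples, so some outcome works for all of them. Shorter tuples can be padded with $\Gamma$. ∎

*Proof of Lemma 3.3.* Let $\mathcal G$ be the given class. Set
$$\Omega^+=\Omega+r\mathbb B,\qquad\eta=\frac\delta k,\qquad\rho=\frac r{6k},\qquad\theta=\frac\eta\rho=\frac{6\delta}r\le1.$$
For each point $z$, define a seminorm on linear functionals by
$$|\ell|_z=\sup_{g,g'\in\mathcal G}|\ell(g(z)-g'(z))|.$$

**Step 1: Select Tubes.** Consider a point $a$, a unit vector $v$ and a unit functional $\ell$. Associate with them two tubes
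$$H=a+\rho\big([1,2]v+W(v,\theta)\big),\qquad H^+=H+3\rho v.$$
Call $(a,v,\ell)$ a *probe* of $f\in\mathcal G$ if

- **(P1)** $\ell(f(a+6\rho v)-f(a))\ge6\rho-\eta$, and
- **(P2)** every $z\in H\cup H^+$ lies in $\Omega^+$ and satisfies $|\ell|_z\le4\delta$.

Two probes *conflict* if their first tubes share a point $z$ at which their functionals satisfy $|\ell-\ell'|_z\le\eta$.

Take a family of pairwise nonconflicting probes. At a point $z$, consider the functionals of those probes whose first tubes contain $z$. They are $\eta$-separated in a seminorm ball of radius $4\delta$. By volume comparison in the quotient space, there are at most $(1+8k)^N$ of them.

Lemmas 2.1 and 2.2 give $\operatorname{vol}H\gtrsim_kr^N/\Phi(r/\delta)$. Since $\operatorname{vol}\Omega^+\lesssim1$, the family has size at most
$$M=\big\lceil C_k\,r^{-N}\Phi(r/\delta)\big\rceil$$
for a suitable constant $C_k$. For each $f$, fix a maximal such family $\Pi_f$.

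**Step 2: Encode $f$.** Tile space with congruent cubes of diameter $\eta/2$. Let $\Gamma$ be the set of their centers in $\mathcal C+2\mathbb B$.

Each tube $H^+$ is convex and contains a ball $o+\eta\mathbb B$. It therefore contains the center of every cube that meets $(o+H^+)/2$. Thus $|H^+\cap\Gamma|\gtrsim\operatorname{vol}(H^+)|\Gamma|$. After enlarging $C_k$, we have $|H^+\cap\Gamma|\ge|\Gamma|/M$ for every probe.

Fix a list from Lemma D.1. The first part of the code of $f$ names a member $Z_f$ that meets the tube $H^+$ of every probe in $\Pi_f$. This takes $O(M+\log|\Gamma|)$ bits. Since $\Phi(t)\gtrsim\sqrt t$,
$$\log|\Gamma|\lesssim_k\log(1/r)+\log(r/\delta)\lesssim_kM.$$

For $z\in\Gamma$, let $U_z=\{g(z):g\in\mathcal G\}$. Equip the span of $U_z-U_z$ with the norm whose unit ball is $\overline{\operatorname{conv}}(U_z-U_z)$. In this norm, $U_z$ has diameter at most one. Fix a partition of $U_z$ into $O_k(1)$ cells of diameter at most $1/(4k)$. The second part of the code names the cell of $f(z)$ for each $z\in Z_f$.

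The whole code has $O_k(M)$ bits. If $f$ and $f'$ share a code, then
$$|\ell(f(z)-f'(z))|\le\frac{|\ell|_z}{4k}\qquad\text{for all }z\in Z_f\text{ and all }\ell.\tag{8}$$
Fix such a pair for the rest of the proof.

**Step 3: One Sample Controls a Tube.** Let $(a,v,\ell)\in\Pi_f$. Take any $z\in H$, choose $z^+\in H^+\cap Z_f$, and put $e=a+6\rho v$. By (1), the path through $a,z,z^+,e$ has length at most $6\rho+4\eta$. Therefore
$$\begin{aligned}\ell(f(z)-f'(z))={}&\ell(f(z)-f(a))+\ell(f'(z^+)-f'(z))+\ell(f(e)-f(z^+))\\&-\ell(f(e)-f(a))+\ell(f(z^+)-f'(z^+))\\ \le{}&(6\rho+4\eta)-(6\rho-\eta)+\eta=6\eta.\end{aligned}\tag{9}$$
The first three terms use the Lipschitz property. The fourth uses (P1). The last uses (8) and (P2).

**Step 4: A Possible Violation Produces a Probe.** Let $x,y\in\Omega$ with $t=\|x-y\|\le4r$. We must prove $\|f(x)-f'(y)\|\le4r+9\eta$. We may assume that the left side exceeds $4r$. The coherence of $\mathcal G$ then gives $t>3r$. Put $v=(x-y)/t$, and choose a unit functional with
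$$\ell(f(x)-f'(y))=\|f(x)-f'(y)\|>t.$$

Consider $z=y+sv+\rho w$, where $r\le s\le2r$ and $w\in W(v,\theta)$. This point lies in $\Omega^+$. By (1),
$$\|z-y\|\le s+\eta,\qquad\|x-z\|\le t-s+\eta.\tag{10}$$
Both right sides are at least $r$. For any $g\in\mathcal G$, compare $g(z)$ with $f'(y)$ and with $f(x)$ using coherence. We get
$$s-\eta-\delta\le\ell(g(z)-f'(y))\le s+\eta+\delta.$$
Hence $|\ell|_z\le4\delta$ at all these points.

Coherence also gives $\|f(y+rv)-f'(y)\|\le r+\delta$. So
$$\ell(f(x)-f(y+rv))\ge t-r-\delta.$$
The function $s\mapsto\ell(f(y+sv))-s$ is nonincreasing. By the last inequality, it drops by at most $\delta$ on $[r,t]$. Split $[r,2r]$ into $k$ intervals of length $6\rho$. On one of them, say $[s_0,s_0+6\rho]$, the drop is at most $\eta$. Thus $(y+s_0v,v,\ell)$ is a probe of $f$.

**Step 5: Conclude.** By maximality, this probe belongs to $\Pi_f$ or conflicts with a member of it. In either case, its first tube shares a point $z$ with the first tube of a member of $\Pi_f$ whose functional $\ell'$ satisfies $|\ell-\ell'|_z\le\eta$. Applying (9) to that member gives $\ell(f(z)-f'(z))\le7\eta$. By (10),
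$$\|f(x)-f'(y)\|=\ell(f(x)-f'(y))\le\|x-z\|+7\eta+\|z-y\|\le t+9\eta.$$
Since $t\le4r$ and $\eta=\delta/k$, every code class has the required coherence. ∎

### D.4 Proof of Theorem 3.1(ii)

Let $r=\epsilon/(3\Lambda)$. By Lemma 2.1 and $N\ge2$, we can fix an integer $k\ge3$ such that
$$\Phi(4kt/9)\ge2\cdot4^N\Phi(t)\qquad(t\ge1).$$
Put $t_j=6(4k/9)^j$, and let $J\ge0$ be the least index with $t_J\ge\tau$. Then $t_J\asymp\tau$. For $0\le j\le J$, define
$$r_j=4^{j-J}r,\qquad\delta_j=r_j/t_j,\qquad\Omega_j=\mathcal C+\Big(\sum_{i=j}^{J-1}r_i\Big)\mathbb B\subset\mathcal C+\mathbb B.$$

By (F2), $\mathcal F$ splits into $\exp(O(r_0^{-N}))$ classes of uniform diameter at most $\delta_0=r_0/6$ on $\Omega_0$. These classes are $(\Omega_0,r_0,\delta_0)$-coherent.

We have $\Omega_j=\Omega_{j+1}+r_j\mathbb B$, $r_{j+1}=4r_j$ and $\delta_{j+1}=9\delta_j/k$. So we may apply Lemma 3.3 a total of $J$ times. The final classes are $(\mathcal C,r,r/\tau)$-coherent.

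By the choice of $k$, the quantities $r_j^{-N}\Phi(t_j)$ at least double with each step. The logarithm of the number of final classes is therefore at most a constant times
$$r_0^{-N}+\sum_{j<J}r_j^{-N}\Phi(t_j)\lesssim r^{-N}\Phi(t_J)\lesssim R.$$

Let $P_f$ name the class of $f/L$. For each class $P$, fix $\widehat f_P\in\mathcal F_L$ with $\widehat f_P/L$ in that class. Set $D_0(P,y)=\widehat f_P(y)$. With $\delta=r/\tau$, coherence gives
$$\|f(x)-\widehat f_{P_f}(y)\|\le L\big(\max\{\|x-y\|,r\}+\delta\big).\tag{11}$$
Lemma 3.2 finishes the proof. ∎

### D.5 Proof of Lemma 4.1

Start with an $(r/4)$-net of $\mathcal C$, which has $O(r^{-N})$ points. It gives (4) when $\|x-y\|\le r/2$. For the other pairs, put $v=(x-y)/\|x-y\|$ and $\rho=r/6$.

**General Norms.** By (1), every point $z$ of the tube $y+\rho([1,2]v+W(v,1/\tau))$ satisfies
$$\|x-z\|+\|z-y\|\le\|x-y\|+2\rho/\tau\le\|x-y\|+\delta.$$
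By Lemma 2.2 and (F1), the tube contains an ellipsoid of volume $\gtrsim r^N/\Phi(\tau)$. It lies in a ball of radius $2r$ around a net point. Apply (F5) to the uniform measure on each such ball. This adds $O(\Phi(\tau)\log(2\tau))$ points per ball and meets every tube.

**The $\ell_q$ Norms.** For a small constant $c$, the segment $y+[\rho,2\rho]v$ meets a hyperplane on which some coordinate is a multiple of $cr$. There are $O(1/r)$ such hyperplanes meeting $\mathcal C$. Place an $h$-net on each intersection with $\mathcal C$, where $h\le\rho$.

Some hub $z$ differs from the crossing point by a vector $w$ with $\|w\|\le h$. The crossing point is at distance at least $\rho$ from both endpoints. By (F6),
$$\|x-z\|+\|z-y\|\le\|x-y\|-2\rho+\|\rho v+w\|+\|\rho v-w\|\le\|x-y\|+O\big(\rho(h/\rho)^\mu\big).$$
Take $h$ to be a small constant times $r\tau^{-1/\mu}$. Then (4) holds. By Lemma 2.1, the number of hubs is $O(r^{-1}h^{1-N})=O(r^{-N}\Phi(\tau))$. ∎

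### D.6 Proofs of Theorems 4.1 and 4.2

Attention can approximate ReLU networks (Hu et al., 2025). We prove the version we need in order to count layers and heads.

**Lemma D.2** (ReLU Networks by Attention). *Let $\Psi(X,P)\in\mathbb R^{d\times n}$ be a ReLU network with $k$ hidden layers. On any compact set, an attention-only network with $k+2$ layers and input $[X_a;Pe_1^\top]$ approximates $\Psi$ to any uniform accuracy. Its width and head count are linear in the width and input dimension of $\Psi$.*

*Proof.* We represent a vector $u$ by the state $[ue_1^\top;I_{n+1}]$. Keys and queries that read the identity block can realize any fixed score matrix. As $\beta\to\infty$, such a head lets each token copy from any prescribed token. One head per layer reproduces the identity block in this way.

The first layer uses $n$ further heads. In head $j$, token $1$ copies the data and prompt rows of token $j$. All other tokens copy from token $n+1$, where these rows are zero. This gathers $(X,P)$ in the required form.

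Next, consider a hidden unit with preactivation $s$. The row $se_1^\top$ is linear in the state. Use it as the value. Use keys $[se_1^\top;e_1^\top]$ and queries $[e_1^\top;e_1^\top-\mathbb 1^\top]$. The outputs at token $1$ and at each other token are, respectively,
$$\frac{se^{\beta s}}{e^{\beta s}+n}\to\mathrm{ReLU}(s),\qquad\frac{se^{-\beta}}{e^{-\beta}+n}\to0.$$
Both limits are uniform for bounded $s$.

The last layer uses $n$ heads. In head $j$, token $j$ copies the $j$-th output column from token $1$, and the other tokens copy zero from token $n+1$.

Choose the temperatures from the last layer to the first. Once the later layers are fixed, they are uniformly continuous near the compact set of exact states. Hence the total error can be made arbitrarily small. Different temperatures can be absorbed into the query weights. ∎

*Proof of Theorems 4.1 and 4.2.* Put $r=\epsilon/(3\Lambda)$, $\delta=r/\tau$ and $\eta=L\delta/(3L+4)$. Choose an $\eta$-net $\mathcal W$ of $\mathcal C$ that lies in its interior. Choose a finite set $\mathcal L$ of unit functionals such that
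$$\max_{\ell\in\mathcal L}\ell(u)\ge\|u\|-\eta\qquad(u\in\mathcal C-\mathcal C).$$
Both sets can be taken of size polynomial in $1/\eta$. By Lemma 2.1, this is polynomial in $R$.

**Step 1: Test Candidate Outputs.** For soft prompts, take $Z$ from Lemma 4.1. Enumerate the pairs $(y_i,w_i)\in\mathcal W^2$. On input $(y,P_f)$, one hidden layer computes
$$V_i=\sum_{\ell\in\mathcal L}\mathrm{ReLU}\big(\ell(y-y_i)-\eta\big)+\sum_{z\in Z}\sum_{\ell\in\mathcal L}\mathrm{ReLU}\big(\ell(w_i-f(z))-L\|y_i-z\|-\eta\big).$$
Some $V_i$ is zero: take $y_i$ within $\eta$ of $y$, and $w_i$ within $\eta$ of $f(y_i)$. Conversely, $V_i<\eta$ implies $\|y-y_i\|\le3\eta$ and
$$\|w_i-f(z)\|\le L\|y-z\|+3(L+1)\eta\qquad(z\in Z).\tag{12}$$

**Step 2: Mix the Accepted Candidates.** Two more hidden layers compute
$$\alpha_i=\mathrm{ReLU}(1-V_i/\eta),\qquad\omega_i=\mathrm{ReLU}\Big(1-\sum_{j\le i}\alpha_j\Big),\qquad\omega_0=1.$$
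Output $\Psi=\sum_i(\omega_{i-1}-\omega_i)w_i$. Since some $\alpha_i$ equals one, this is a convex combination of points with $V_i<\eta$. So $\Psi$ satisfies (12) in place of $w_i$. It also lies in $\operatorname{conv}\mathcal W$, a compact subset of the interior of $\mathcal C$.

**Step 3: Convert to Attention.** Lemma D.2 gives a five-layer Transformer whose output $T$ lies in $\mathcal C$ and is within $\eta$ of $\Psi$. By the choice of $\eta$,
$$\|T-f(z)\|\le L(\|y-z\|+\delta)\qquad(z\in Z).$$
For any $x\in\mathcal C$, choose $z$ from (4). Then
$$\|f(x)-T\|\le L\big(\|x-z\|+\|z-y\|+\delta\big)\le L\big(\max\{\|x-y\|,r\}+2\delta\big).$$
This is (3), so Lemma 3.2 proves Theorem 4.1(ii).

**Step 4: Hard Prompts.** Use the compiler of Section D.4. Enumerate the pairs $(P_i,y_i)$ of a codeword and a point of $\mathcal W$. Choose $w_i\in\mathcal W$ within $\eta$ of $\widehat f_{P_i}(y_i)$. In $V_i$, replace the second sum by $\eta$ times the Hamming distance from $P$ to $P_i$. This distance is affine in the binary vector $P$.

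Again some $V_i$ is zero. If $V_i<\eta$, then $P_i=P$ and $\|w_i-\widehat f_P(y)\|\le(3L+1)\eta$. Step 2 and Lemma D.2 now give an output in $\mathcal C$ within $L\delta$ of $\widehat f_P(y)$. Together with (11), this yields (3) and proves Theorem 4.1(i).

**Step 5: One Pass.** Construct either network $\Psi$ for accuracy $\epsilon/2$. It satisfies (3) itself. Compose $m$ copies, and carry the unused prompt entries forward through $s=\mathrm{ReLU}(s)-\mathrm{ReLU}(-s)$. The result has $3m$ hidden layers and error at most $\epsilon/2$. Lemma D.2 with accuracy $\epsilon/2$ proves Theorem 4.2. ∎
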